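# Implicit Ridge Regularization and False Discoveries for Under-Simulated Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods for Markov random fields commonly replace the normalizing constant by an average over $m$ simulated configurations. The theory of the resulting Elastic-net estimator assumes that this average is accurate, which can take exponentially many draws. This article determines what the estimator computes when $m$ is too small. With a uniform reference distribution, it computes a multiple of the *exact* Elastic-net estimator with a *larger ridge parameter*, namely the one at which the fitted field has Kullback–Leibler divergence $\log m$ from the reference. We prove a non-asymptotic form of this equivalence for arbitrary finite fields and stationary Markov chains. For sparse binary fields and independent draws, we show that the $\ell_2$-error is of exact order one, whatever the dimension, and that the two estimators select the same graph up to boundedly many edges, apart from near ties. In a solvable Ising model we locate the simulation budget at which the false discovery rate jumps from zero to an explicit constant.

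## 1 Introduction

### 1.1 Background and Related Work

Markov random fields (MRFs) describe dependence among many variables through a graph, but their likelihood contains a normalizing constant that can rarely be computed. Markov chain Monte Carlo maximum likelihood estimation (MCMC-MLE) replaces this constant by an importance-sampling average over $m$ draws from a reference distribution $h$. Its fixed-dimensional theory is due to Geyer and Thompson [9] and Geyer [8].

In high dimensions a penalty is added. Miasojedow and Rejchel [15] treat the Lasso for Ising models. Wei, Lei, Han and Zhang [17] treat the Elastic-net of Zou and Hastie [18] for general MRFs and use it as the first stage of tests and false discovery rate (FDR) procedures. Both analyses need $m$ to exceed the largest likelihood ratio between the true field and $h$. For a fixed reference, this ratio is typically exponential in the number of edges.

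Some exponential cost is unavoidable. Chatterjee and Diaconis [4] show that, when the log-likelihood ratio concentrates, importance sampling needs about $e^D$ draws, where $D$ is the Kullback–Leibler divergence. Chen, Bhadra and Chakraborty [5] use this result to choose simulation sizes for graphical models. With too few draws, the observed statistic may leave the convex hull of the simulated ones, and the unpenalized MCMC-MLE then fails to exist [11]. The ridge term in [17] removes this warning, because the penalized problem always has a unique solution. This raises the question studied here:

> *What does the Elastic-net MCMC-MLE estimate when the simulation is too short?*

The closest results that we know come from outside statistics. At a fixed parameter, an under-sampled average of exponentials freezes, as in Derrida's random energy model [6, 3]. The convex hull of random vertices of a cube is governed by a sublevel set of relative entropy [7]. Freezing has also been used to study associative memories [14] and softmax training on Gaussian data [13]. These works suggest the leading order of the simulated likelihood. They do not locate a penalized minimizer that has been fitted to the same draws.

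### 1.2 Our Contributions

Let $\widehat\theta$ be the Elastic-net MCMC-MLE with penalties $(\lambda_1,\lambda_2)$, and let $\theta^{\rm ex}(\lambda_1,\rho)$ be the estimator that uses the exact likelihood and ridge parameter $\rho$. For uniform $h$ and a short simulation, our answer is

$$
\widehat\theta\;\approx\;\frac{\rho}{\lambda_2}\,\theta^{\rm ex}(\lambda_1,\rho),
\qquad\text{where }\rho>\lambda_2\text{ solves }\ 
\mathrm{KL}\big(p_{\theta^{\rm ex}(\lambda_1,\rho)}\,\|\,h\big)=\log m. \tag{1}
$$

First, we prove a non-asymptotic version of (1), valid for any finite field, any reference and any stationary chain with a spectral gap (Theorem 3.1).

Second, for sparse binary fields with $s$ active parameters, we show that the error in (1) is of exact order $1$, although both sides have norm of order $\sqrt s$. The supports differ in $O_p(1)$ coordinates, apart from near ties (Theorem 4.1). The fitted importance weights do not collapse onto a few draws (Theorem 4.2), but $\rho$ can be recovered from one additional fit (Theorem 4.3).

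Finally, for forests of stars we find the exact budgets at which the estimator diverges and at which its FDR jumps (Theorems 5.1 and 5.2).

### 1.3 Outline and Notation

Section 2 defines the estimators and the effective ridge parameter. Sections 3 and 4 give the general and the sharp results, and Section 5 treats the solvable model. All proofs are in the Appendix.

Except in Section 5, the data are fixed and probabilities refer to the simulation. Positive constants $c,C$ may change from line to line. We write $X\asymp_p a$ if both $X/a$ and $a/X$ are $O_p(1)$. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. For a probability vector $w$, put $\mathrm{Ent}(w)=-\sum_i w_i\log w_i$.

## 2 Preliminaries

### 2.1 Simulated and Exact Penalized Likelihoods

Let $\mathcal X$ be finite, let $\varphi:\mathcal X\to\mathbb R^p$, and let $p_\theta(x)\propto e^{\theta^\top\varphi(x)}$. Write $\bar\varphi$ for the average of $\varphi$ over $n$ observations.

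Let $Y_1,\dots,Y_m$, $m\ge2$, be a stationary Markov chain with invariant law $h>0$. Let $\kappa<1$ be the norm of its transition operator on mean-zero functions in $L^2(h)$, and put $\beta_1=(1+\kappa)/(1-\kappa)$. For $\lambda_1\ge0$ and $\lambda_2>0$, the estimator $\widehat\theta$ of [17] minimizes

$$
Q_m(\theta)=-\theta^\top\bar\varphi+\log\Big(\frac1m\sum_{i=1}^m\frac{e^{\theta^\top\varphi(Y_i)}}{h(Y_i)}\Big)+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2^2 .
$$

The normalized importance weights are $w_i(\theta)\propto e^{\theta^\top\varphi(Y_i)}/h(Y_i)$, and $\widehat w=w(\widehat\theta)$. The exact estimator $\theta^{\rm ex}(\lambda_1,\lambda_2)$ is obtained by replacing the average in $Q_m$ with $\sum_x e^{\theta^\top\varphi(x)}$.

### 2.2 The Effective Ridge Parameter

For $t\in(0,1]$ define

$$
\eta_t=\arg\min_\eta\Big\{-\eta^\top\bar\varphi+\log\sum_x h(x)^{1-t}e^{\eta^\top\varphi(x)}+\lambda_1\|\eta\|_1+\frac{\lambda_2}{t}\|\eta\|_2^2\Big\}.
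$$

Let $q_t\propto h^{1-t}e^{\eta_t^\top\varphi}$ and $D(t)=\mathrm{KL}(q_t\|h)$. None of these objects involves simulation. We always have $\eta_1=\theta^{\rm ex}(\lambda_1,\lambda_2)$. For uniform $h$, we have $\eta_t=\theta^{\rm ex}(\lambda_1,\lambda_2/t)$ and $q_t=p_{\eta_t}$.

**Lemma 2.1.** *The function $D$ is continuous and nondecreasing, and $D(0+)=0$.*

From now on, $t$ is the largest number in $(0,1]$ with $D(t)\le\log m$. Thus $t=1$ if $\log m\ge D(1)$, and otherwise $D(t)=\log m$. We set

$$
\rho=\lambda_2/t,\quad \eta=\eta_t,\quad q=q_t,\quad L=\log(q/h),\quad \xi=\varphi-\mathrm E_q\varphi,\quad z=\bar\varphi-\mathrm E_q\varphi .
$$

The optimality condition for $\eta$ is

$$
z=\lambda_1g+2\rho\,\eta\qquad\text{for some }g\in\partial\|\eta\|_1. \tag{2}
$$

In particular, $\eta_j\ne0$ if and only if $|z_j|>\lambda_1$.

## 3 Equivalence for General Fields

Let $\sigma^2=\operatorname{var}_qL$, and let $\Lambda$ be the largest eigenvalue of $\operatorname{cov}_q\varphi$.

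**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$ and suppose that $\pi:=q\{L\le\log(\varepsilon m/\beta_1)\}>0$. With probability at least $1-3\delta-4\varepsilon/\pi$,*

$$
\|t\widehat\theta-\eta\|_2^2\le\frac{4(1-\pi)+2(1-t)(1+\sigma)}{\rho\,\pi\delta}+\frac{4\Lambda(1-\pi+\varepsilon p)}{\rho^2\pi^2\delta}.
$$

The bound involves neither the maximum nor the second moment of a likelihood ratio. For a long simulation, $t=1$ and $\pi$ is close to one, so $\widehat\theta$ is close to the exact estimator. For a short simulation we obtain (1).

**Corollary 3.1.** *Let $h$ be uniform and $\log m<D(1)$. Suppose that $\mathrm E_q(v^\top\xi)^4\le C$ for all unit vectors $v$ and that $\sigma\ge c\|\eta\|_2$. If $\log(2p\beta_1)=o(\|\eta\|_2)$ and $\rho\|\eta\|_2\to\infty$, then*

$$
\frac{\big\|(\lambda_2/\rho)\,\widehat\theta-\theta^{\rm ex}(\lambda_1,\rho)\big\|_2}{\|\theta^{\rm ex}(\lambda_1,\rho)\|_2}=O_p\big((\rho\|\eta\|_2)^{-1/2}\big).
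$$

The equation for $\rho$ in (1) does not contain $\lambda_2$. The simulation budget therefore sets a floor on the ridge penalty. To leading order, lowering $\lambda_2$ below this floor only stretches the estimate.

## 4 Sharp Results for Binary Fields

In this section $\mathcal X=\{-1,1\}^d$ and $\varphi_j(x)=\prod_{a\in K_j}x_a$, for distinct nonempty sets $K_j$ of size at most a fixed $k_0$. The draws are independent and uniform. Let $S$ and $\widehat S$ be the supports of $\eta$ and $\widehat\theta$, and let $s=|S|\to\infty$.

**Assumption 4.1.** The penalties $\lambda_1,\lambda_2>0$ are fixed, and $c\le t\le1-c$.

**Assumption 4.2.** We have $\log p=o(s)$ and $\|\eta\|_2^2\ge cs$. Each site belongs to at most $C$ sets $K_j$ with $j\in S$. The set $T=\{j:|z_j|>\lambda_1/2\}$ has at most $Cs$ elements.

**Assumption 4.3.** For a fixed $r\in(0,1]$, we have $\mathrm E_qe^{v^\top\xi}\le2$ whenever $\|v\|_2\le r$.

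These assumptions concern the exact fit $\eta$, and the model need not be correctly specified. Assumption 4.3 holds for zero-field Ising models when $\eta$ satisfies Dobrushin's condition $\max_a\sum_b|\eta_{ab}|\le1-c$. In that case $q\{|v^\top\xi|\ge y\}\le2e^{-c'y}$ for unit $v$, by [2, Example 2.5]. Since (2) gives $\|\eta\|_\infty\le1/\rho$, this covers every candidate graph of bounded degree $\Delta$ once $\rho\ge\Delta+1$, whatever field generated the data.

### 4.1 Estimation and Selection

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold. Then:*

*(i) $\big\|(\lambda_2/\rho)\,\widehat\theta-\theta^{\rm ex}(\lambda_1,\rho)\big\|_2\asymp_p1$.*

*(ii) For every fixed $\gamma>0$,*

$$
\#\big\{j\in\widehat S\,\triangle\,S:\ \big||z_j|-\lambda_1\big|\ge\gamma\big\}=O_p(1).
$$

Part (i) has no factor depending on $s$ or $p$, and its lower bound shows that the order cannot be improved. Part (ii) transfers selection results for the exact Elastic-net at ridge parameter $\rho$ to the simulated estimator.

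### 4.2 Detecting a Short Simulation

Importance sampling is usually monitored through the largest weight [4] or the effective sample size $1/\sum_iw_i^2$. Fitting the parameter to the draws changes the behaviour of both.

**Theorem 4.2.** *Suppose Assumptions 4.1–4.3 hold. Then $\max_iw_i(\eta/t)\asymp_p1$, whereas*

$$
\mathrm{Ent}(\widehat w)=\log s+O_p(1),\qquad \sum_i\widehat w_i^{\,2}=O_p\big(s^{-1/2}\log s\big).
$$

At the deterministic point $\eta/t$, a single draw carries a non-vanishing share of the weight. At $\widehat\theta$, a bounded distance away, the largest weight tends to zero and the effective sample size diverges.

The optimal value does reveal the shortage. Let $m'=\lceil me^{-\sqrt{\log m}}\rceil$, refit on the first $m'$ draws, and define

$$
\widehat t=\frac{\log(m/m')}{\log(m/m')+\min Q_m-\min Q_{m'}} .
$$

**Theorem 4.3.** *Suppose Assumptions 4.1–4.3 hold. Then $\widehat t-t=O_p(s^{-1/2})$ and $\|\widehat t\,\widehat\theta-\theta^{\rm ex}(\lambda_1,\rho)\|_2=O_p(1)$.*

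Thus $\lambda_2/\widehat t$ estimates the ridge parameter that was actually imposed, and multiplying by $\widehat t$ removes the stretch. No new draws are needed.

## 5 False Discoveries in a Solvable Model

Let the observations be independent draws from the zero-field Ising model on $N\to\infty$ disjoint stars, each with $k\ge2$ leaves. All $s^*=Nk$ edges have the same coupling $J$, with $\tau=\tanh J\in(0,1/2]$. Both $k$ and $J$ are fixed. Every pair of sites is a candidate edge, $h$ is uniform, and the simulation is independent of the data. Suppose that $\log p=o(n)$ and $(\log m)/s^*\to\alpha\in(0,\infty)$. Put

$$
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
$$

We first take penalties of the order used in [17].

**Theorem 5.1.** *Let $\lambda_1\asymp\lambda_2\asymp\sqrt{\log p/n}$ with $\lambda_1\ge2\sqrt{\log p/n}$. Suppose that $\log n=o(s^*)$ and $\log\beta_1=o(\sqrt{s^*})$.*

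*(i) If $\alpha>I(\tau)$, then $\|\widehat\theta-\theta^{\rm ex}(\lambda_1,\lambda_2)\|_2=O_p(e^{-cs^*})$.*

*(ii) If $\alpha<I(\tau)$, then $\|\widehat\theta\|_2\asymp_p\sqrt{s^*n/\log p}$.*

Below the threshold, the error grows with the amount of data. The largest likelihood ratio here is $(1+\tau)^{s^*}$, so the bounds of [15, 17] need $\alpha\ge\log(1+\tau)$. At $\tau=1/2$ this is about $0.405$, while the true threshold is about $0.131$.

For selection, fix $\lambda_1\in(0,\tau^2)$ and let $x_c=\sqrt{\tau^2-\lambda_1}$. Let $x(\rho)$ solve $x+2\rho\operatorname{artanh}x=\tau-\lambda_1$. Since $x(0)>x_c$, we may fix $\lambda_2>0$ with $x(\lambda_2)>x_c$. Let FDP be the proportion of false edges in $\widehat S$, and let FDR be its expectation.

**Theorem 5.2.** *With these penalties, the exact Elastic-net selects the true graph with probability tending to one. For independent draws, the MCMC-MLE behaves as follows.*

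*(i) If $I(x_c)<\alpha<I(x(\lambda_2))$, then $\widehat S$ differs from the true graph in $O_p(1)$ edges, and $\mathrm{FDR}\to0$.*

*(ii) If $\alpha<I(x_c)$, then $\mathrm{FDP}=\frac{k-1}{k+1}+O_p(1/N)$, and $\mathrm{FDR}\to\frac{k-1}{k+1}$.*

In case (i), the simulation is exponentially too short to reproduce the exact estimator, yet it finds the graph. In case (ii), the false discoveries are caused by the simulation and persist however large $n$ is.

## 6 Concluding Remarks

An Elastic-net MCMC-MLE computed from too few uniform draws is, up to scale, a point further along the exact ridge path, and $\log m$ determines which point.

The dimension-free results require binary spins, independent uniform draws, and $t$ bounded away from $0$ and $1$. Outside this setting we have proved only the weaker bounds of Section 3. Theorem 5.2 concerns the support of the penalized estimator. The behaviour of the decorrelated tests of [17] under a short simulation remains open.

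# Appendix

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** In this proof $t$ is a variable, and $b=1/t$. The vector $\theta_t=\eta_t/t$ is the unique minimizer in $\theta$ of

$$
\Psi(\theta,b)=-\theta^\top\bar\varphi+b\log\mathrm E_h\exp\{(\theta^\top\varphi-\log h)/b\}+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2^2 .
$$

The optimality condition gives $\lambda_2\|\theta_t\|_\infty\le\max_x\|\varphi(x)\|_\infty$. Hence $\theta_t$ is bounded and, by uniqueness, continuous in $t$. So $D$ is continuous, and $q_t\to h$ as $t\to0$.

The function $\Psi$ is jointly convex, because its second term is the perspective of a convex function composed with an affine map. Moreover $\partial_b\Psi(\theta_t,b)=-D(t)$. Thus $\min_\theta\Psi(\theta,b)$ is convex in $b$ with derivative $-D(1/b)$, and $D$ is nondecreasing. ∎

**A change of variables.** For $b\in\mathbb R$, put $u_i=L(Y_i)-b$ and $\xi_i=\xi(Y_i)$. Since $L=\eta^\top\varphi-t\log h+\text{const}$, substitution and (2) give

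$$
t\,Q_m\Big(\frac{\eta+v}t\Big)=c_*+b-t\log m+F(v), \tag{3}
$$

where $c_*$ depends only on $t$, $\eta$, the model, the penalties and the data, and

$$
F(v)=t\log\sum_ie^{(u_i+v^\top\xi_i)/t}+R(v),\qquad
R(v)=\rho\|v\|_2^2+\lambda_1\sum_j\big(|\eta_j+v_j|-|\eta_j|-g_jv_j\big).
$$

Every summand in $R$ is nonnegative, and $F$ is minimized at $\widehat v=t\widehat\theta-\eta$. We repeatedly use the Gibbs inequality

$$
\log\sum_ie^{a_i}\ge\sum_iw_ia_i+\mathrm{Ent}(w), \tag{4}
$$

which holds for every probability vector $w$, with equality when $w_i\propto e^{a_i}$.

**Proof of Theorem 3.1.** Take $b=\log m$, so that $\mathrm E\sum_ie^{u_i}f(Y_i)=\mathrm E_qf$. As in [4], we truncate the likelihood ratio. Let $G=\{L\le\log(\varepsilon m/\beta_1)\}$ and

$$
Z=\sum_{Y_i\in G}e^{u_i},\quad Z'=\sum_{Y_i\notin G}e^{u_i},\quad V=\sum_{Y_i\in G}e^{u_i}\xi_i,\quad U=\sum_ie^{u_i}(u_i)_- .
$$

Summing autocovariances, which are at most $\kappa^l$ times the variance at lag $l$, gives

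$$
\operatorname{var}\sum_{Y_i\in G}e^{u_i}f(Y_i)\le\frac{\beta_1}m\mathrm E_q[e^Lf^21_G]\le\varepsilon\,\mathrm E_q[f^21_G].
$$

Thus $|Z-\pi|\le\pi/2$ except with probability $4\varepsilon/\pi$. Also $\mathrm EV=\operatorname{cov}_q(\varphi,1_G)$, so $\mathrm E\|V\|_2^2\le\Lambda(1-\pi)+\varepsilon p\Lambda$. Further, $\mathrm EZ'=1-\pi$. If $t<1$, then $\mathrm E_qL=\log m$ and hence $\mathrm EU\le\sigma/2$. By Markov's inequality, $\|V\|_2^2$, $Z'$ and $U$ are at most $1/\delta$ times their means, except with probability $3\delta$.

Since $t\le1$, we have $F(0)\le\log(Z+Z')\le\log Z+Z'/Z$. Apply (4) with $w_i=e^{u_i}1_G(Y_i)/Z$. For these weights $\sum_iw_iu_i=\log Z-\mathrm{Ent}(w)$, so

$$
F(v)\ge\log Z-(1-t)\mathrm{Ent}(w)+v^\top V/Z+\rho\|v\|_2^2 .
$$

Here $\mathrm{Ent}(w)\le\log Z+U/Z\le1+U/Z$. The inequality $F(\widehat v)\le F(0)$ therefore yields $\rho\|\widehat v\|_2^2\le A+B\|\widehat v\|_2$, with

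$$
A=\frac{2(1-\pi)+(1-t)(1+\sigma)}{\pi\delta},\qquad B^2=\frac{4\Lambda(1-\pi+\varepsilon p)}{\pi^2\delta}.
$$

Hence $\|\widehat v\|_2^2\le2A/\rho+B^2/\rho^2$. ∎

**Proof of Corollary 3.1.** The variable $X=L-\log m=\eta^\top\xi$ is centered under $q$, and $\mathrm E_qX^4\le C\sigma^4$. Hölder's inequality gives $\mathrm E_qX_-=\frac12\mathrm E_q|X|\ge c\sigma$. The Paley–Zygmund inequality then gives $q\{X\le-c\sigma\}\ge c$.

Fix $\delta$ and take $\varepsilon=\delta/p$. Then $\log(\beta_1/\varepsilon)=o(\sigma)$, so eventually $\pi\ge c$. Since $\sigma\le C\|\eta\|_2$ and $\Lambda\le C$, Theorem 3.1 gives $\|\widehat v\|_2^2=O_p(\|\eta\|_2/\rho+\rho^{-2})$. Divide by $\|\eta\|_2^2$. ∎

## B Local Estimates for Binary Fields

Assumptions 4.1–4.3 hold throughout Appendices B and C, and $s$ is large. Write $D=D(t)$.

The entries of $\eta$ are bounded and $\|\eta\|_2^2\ge cs$. Hence there is a constant $c_0>0$ such that $S_1=\{j:|\eta_j|\ge c_0\}$ has at least $cs$ elements.

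Call $v$ *admissible* if it is supported on $S$ and $\|v\|_2\le r$. Under $p_{\eta+v}$ with $v$ admissible, each spin takes either value with conditional probability at least $c$ given all the others. In particular $|\mathrm E_q\varphi_j|\le1-c$. Therefore, for some constant $c_1>0$,

$$
c_1s\le\|\xi_{S_1}(x)\|_2^2\le4s\qquad\text{for all }x. \tag{5}
$$

The next lemma adds a polynomial weight to the classical Fourier bound for concentration functions, due to Esseen and Halász (see [10]).

**Lemma B.1.** *We have $cs\le D\le Cs$, and the following hold.*

*(a) Let $v$ be admissible, and let $f\ge0$ be a polynomial of degree at most $2k_0$ in the spins. For all $y\in\mathbb R$,*

$$
\mathrm E_{\eta+v}\big[f\,1\{|L-y|\le\tfrac12\}\big]\le Cs^{-1/2}(\mathrm E_{\eta+v}f^2)^{1/2}.
$$

*(b) For each $A$ there are constants $W,c>0$ such that $q\{|L-y|\le W\}\ge cs^{-1/2}$ whenever $|y-D|\le A\sqrt s$.*

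*Proof.* Join two sites if both lie in some $K_j$ with $j\in S$. This graph has bounded degree. Choose greedily a set $\mathcal A$ of at least $cs$ sites at pairwise distances at least three, each lying in some $K_j$ with $j\in S_1$. Let $\mathcal F$ be generated by the spins outside $\mathcal A$. Given $\mathcal F$, the spins in $\mathcal A$ are independent, with means $\mu_a$ bounded away from $\pm1$, and

$$
L=L_0+\sum_{a\in\mathcal A}\ell_ax_a .
$$

Here $L_0$ is $\mathcal F$-measurable, and $\ell_a$ is a bounded function of the neighbours of $a$.

By Parseval's identity, some configuration of these neighbours has $|\ell_a|\ge c_0$. The neighbourhoods are disjoint, and each such configuration has conditional probability at least $c$ given all other spins. So the number $\nu$ of sites $a\in\mathcal A$ with $|\ell_a|\ge c_0$ stochastically dominates a $\mathrm{Bin}(|\mathcal A|,c)$ variable. Thus $\nu\ge cs$ except with probability $e^{-cs}$.

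The chain rule for relative entropy gives $D\ge c\,\mathrm E_q\nu\ge cs$. Also $D\le2\|\eta\|_1\le Cs$.

(a) Condition on $\mathcal F$, and expand $e^{\mathrm i\omega L}$ in the orthonormal basis of products of standardized spins. The factor $e^{\mathrm i\omega\ell_ax_a}$ has modulus one and variance $b_a=(1-\mu_a^2)\sin^2(\omega\ell_a)$. Hence the part of degree at most $2k_0$ has squared norm

$$
\mathrm P\Big(\sum_aB_a\le2k_0\Big)\le4^{k_0}\,\mathrm E\,2^{-\sum_aB_a}\le4^{k_0}e^{-\sum_ab_a/2},
$$

where the $B_a$ are independent Bernoulli$(b_a)$ variables. The higher-degree part is orthogonal to $f$. For $\nu\ge1$, the Cauchy–Schwarz and Jensen inequalities give

$$
\big|\mathrm E[fe^{\mathrm i\omega L}\mid\mathcal F]\big|\le C\,\mathrm E[f^2\mid\mathcal F]^{1/2}\ \frac1\nu\sum_{a:|\ell_a|\ge c_0}e^{-c\nu\sin^2(\omega\ell_a)} .
$$

Each exponential on the right has integral at most $C\nu^{-1/2}$ over any unit interval of $\omega$. The function $2(1-|x|)_+$ dominates $1\{|x|\le\frac12\}$, and its Fourier transform is bounded by $C/(1+\omega^2)$. Fourier inversion therefore gives

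$$
\mathrm E\big[f1\{|L-y|\le\tfrac12\}\mid\mathcal F\big]\le C\nu^{-1/2}\,\mathrm E[f^2\mid\mathcal F]^{1/2}.
$$

Integrate over $\{\nu\ge cs\}$, and use Cauchy–Schwarz on the complement.

(b) Assumption 4.3 gives $\operatorname{var}_qL\le Cs$. So with probability at least $1/2$, the conditional mean of $L$ is within $C\sqrt s$ of $D$ and its conditional variance lies in $[cs,Cs]$. On this event, the Berry–Esseen theorem bounds the conditional probability of $\{|L-y|\le W\}$ below by $(c_AW-C)/\sqrt s$, for $W\le\sqrt s$. Take $W$ to be a large constant. ∎

From now on, take $b=\log m-\frac32\log s$ in (3). The remaining lemmas of this appendix use only that $|\log m-D|\le C\sqrt s$. They therefore also apply to the first $m'$ draws, with the same $t$ and $\eta$.

**Lemma B.2.** *For all $y\in\mathbb R$, admissible $v$ and unit vectors $a\in\mathbb R^p$,*

$$
\mathrm E\sum_i1\{|u_i-y|\le\tfrac12\}\Big(1+e^{v^\top\xi_i}+(a^\top\xi_i)^2\Big)\le Cse^{-y}. \tag{6}
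$$

*Moreover, for some constant $W$ and all $|y|\le\log s$,*

$$
\mathrm E\,\#\{i:|u_i-y|\le W\}\ge cse^{-y}. \tag{7}
$$

*Proof.* With $u=L-b$ we have $mh=s^{3/2}e^{-u}q$. So (7) follows from Lemma B.1(b). For (6), apply Lemma B.1(a) under $q$ to $f=1$ and to $f=(a^\top\xi)^2$, whose second moment is bounded by Assumption 4.3. For the exponential term, note that $\mathrm E_q[e^{v^\top\xi}1_E]\le2p_{\eta+v}(E)$ for every event $E$, and apply Lemma B.1(a) with $f=1$. ∎

**Lemma B.3.** *For each fixed $y\ge0$ there is a positive $B_y=O_p(1)$ such that, with probability tending to one,*

$$
F(v)\ge t\log s+(1-t)y-C-B_y\|v\|_2+\rho\|v\|_2^2\qquad\text{for all }v .
$$

*The constant $C$ does not depend on $y$.*

*Proof.* Let $\mathcal I=\{i:|u_i-y|\le W\}$. Its size is binomial, so (7) gives $|\mathcal I|\ge cse^{-y}$ with probability tending to one.

Given $\mathcal I$, the vectors $\xi_i$, $i\in\mathcal I$, are independent and identically distributed. By (6) and (7), their mean $\mu$ satisfies $\|\mu\|_2\le C$. Write their average as $\mu+\zeta$. Then $\mathrm E[\|\zeta_T\|_2^2\mid\mathcal I]\le|T|/|\mathcal I|\le Ce^y$. Since $\log p=o(s)$, Hoeffding's inequality gives $\|\zeta\|_\infty\le\lambda_1/2$ with probability tending to one.

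For $j\notin T$ we have $\eta_j=0$ and $|g_j|\le1/2$. Hence $R(v)\ge\rho\|v\|_2^2+\frac{\lambda_1}2\|v_{T^c}\|_1$. Applying (4) with uniform weights on $\mathcal I$,

$$
F(v)\ge t\log|\mathcal I|+y-W+v^\top(\mu+\zeta)+R(v).
$$

The $\ell_1$ term absorbs $v^\top\zeta_{T^c}$. Take $B_y=1+\|\mu\|_2+\|\zeta_T\|_2$. ∎

For a matching upper bound, we push each of the highest draws down along its own feature vector. This resembles the majority step in perceptron constructions [12].

**Lemma B.4.** *Let $\epsilon=(1-t)/3$. For each $\delta>0$ there are a constant $M$ and a random vector $v^\circ$ with the following property. Writing $\tilde u_i=u_i+v^{\circ\top}\xi_i$, with probability at least $1-\delta$,*

$$
R(v^\circ)\le M,\qquad\sum_i\exp\big\{\tilde u_i/t+\epsilon|\tilde u_i|+\epsilon|u_i|\big\}\le Ms. \tag{8}
$$

*Proof.* For a constant $y>0$ to be chosen, let

$$
v^\circ=\sum_i\psi_i,\qquad \psi_i=-\frac{(u_i-y)_+}{c_1s}\,(\xi_i)_{S_1},\qquad v^{(i)}=v^\circ-\psi_i .
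$$

By (5),

$$
\tilde u_i\le\min(u_i,y)+v^{(i)\top}\xi_i. \tag{9}
$$

Summing (6) over integer levels gives $\|\mathrm Ev^\circ\|_2\le Ce^{-y}$ and $\mathrm E\sum_i\|\psi_i\|_2^2\le Ce^{-y}$. By independence, $\mathrm E\|v^\circ\|_2^2\le Ce^{-y}$.

Put $r'=\min\{c_0,\,r/(1+1/t)\}$. Choose $y$ so large that, on an event $\mathcal E$ of probability at least $1-\delta/2$, the vectors $v^\circ$ and all $v^{(i)}$ have norm at most $r'$. On $\mathcal E$, adding $v^\circ$ reverses no sign of $\eta$, so $R(v^\circ)=\rho\|v^\circ\|_2^2\le C$.

Let $\beta=1/t\pm\epsilon$, so that $\beta\ge1+2\epsilon$. The vector $v^{(i)}$ is independent of $Y_i$, and $\beta v^{(i)}$ is admissible when $\|v^{(i)}\|_2\le r'$. By (9) and (6),

$$
\begin{aligned}
\mathrm E\Big[1_{\mathcal E}\sum_ie^{\beta\tilde u_i+\epsilon|u_i|}\Big]
&\le\sum_i\mathrm E\Big[1\{\|v^{(i)}\|_2\le r'\}\,e^{\beta\min(u_i,y)+\epsilon|u_i|+\beta v^{(i)\top}\xi_i}\Big]\\
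&\le Cs\sum_{l\in\mathbb Z}e^{\beta\min(l,y)+\epsilon|l|-l}\le C_ys .
\end{aligned}
$$

Add the bounds for the two values of $\beta$ and apply Markov's inequality. ∎

Lemma B.3 with $y=0$ and Lemma B.4 together give

$$
\min F=t\log s+O_p(1). \tag{10}
$$

## C Proofs for Section 4

Write $\bar\xi=\sum_i\widehat w_i\xi_i$. The optimality condition for $\widehat\theta$ is

$$
z-\bar\xi=\lambda_1\widehat g+2\rho(\eta+\widehat v),\qquad\widehat g\in\partial\|\widehat\theta\|_1. \tag{11}
$$

Equivalently, $\widehat v$ minimizes $v\mapsto v^\top\bar\xi+R(v)$.

**Lemma C.1.** $\sum_i\widehat w_i\big(|u_i|+|\log(s\widehat w_i)|\big)=O_p(1)$.

*Proof.* Fix $\delta$ and work on the event (8). The equality case of (4) and condition (11) give

$$
F(\widehat v)=\sum_i\widehat w_iu_i+t\,\mathrm{Ent}(\widehat w)+\widehat v^\top\bar\xi+R(\widehat v)\le\sum_i\widehat w_i\tilde u_i+t\,\mathrm{Ent}(\widehat w)+M .
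$$

By (10), it follows that $\Gamma:=\sum_i\widehat w_i\{\log(s\widehat w_i)-\tilde u_i/t\}\le O_p(1)$. Applying (4) to the sum in (8) gives

$$
\epsilon\sum_i\widehat w_i(|\tilde u_i|+|u_i|)\le\Gamma+\log M\le O_p(1).
$$

Consequently $\sum_i\widehat w_i\log(s\widehat w_i)\le O_p(1)$. For the negative part, use

$$
(\log(s\widehat w_i))_-\le\frac{e^{\tilde u_i/t}}{s\widehat w_i}+\frac{|\tilde u_i|}t .
$$

By (8), the $\widehat w$-average of the right side is $O_p(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.1.** (i) Lemma B.3 with $y=0$ and (10) give $\rho\|\widehat v\|_2^2\le B_0\|\widehat v\|_2+O_p(1)$. Hence $\|\widehat v\|_2=O_p(1)$.

For the lower bound, fix $\delta$ and choose $M$ such that $\min F\le t\log s+M$ with probability at least $1-\delta$. Choose a fixed $y$ with $(1-t)y\ge C+M+1$. On this event, Lemma B.3 gives $\|\widehat v\|_2\ge1/B_y$, except with probability tending to zero. Thus $1/\|\widehat v\|_2=O_p(1)$.

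(ii) By (2) and (11), each coordinate being counted has $|\bar\xi_j|\ge\gamma$. Let $\nu$ be the number of coordinates with $|\bar\xi_j|\ge\gamma$.

Fix $\delta$. By Lemma C.1 there is a constant $M$ such that, with probability at least $1-\delta$, the indices outside $\mathcal J=\{i:|u_i|\le M,\ s\widehat w_i\le e^M\}$ have total weight at most $\gamma/4$. Let

$$
\Sigma=\frac1s\sum_{i:|u_i|\le M}\xi_i\xi_i^\top .
$$

By (6), $\|\mathrm E\Sigma\|_{\rm op}\le Ce^M$. Each entry of $\Sigma$ is a sum of independent terms bounded by $4/s$, with total variance at most $Ce^M/s$. Since $\log p=o(s)$, Bernstein's inequality gives $\max_{j,l}|(\Sigma-\mathrm E\Sigma)_{jl}|=o_p(1)$.

If $\nu\ge1$, let $a_j=\nu^{-1/2}\operatorname{sgn}(\bar\xi_j)1\{|\bar\xi_j|\ge\gamma\}$. Then $\|a\|_2=1$, $\|a\|_1=\sqrt\nu$ and $|a^\top\xi_i|\le2\sqrt\nu$. Splitting the sum at $\mathcal J$ and using Cauchy–Schwarz,

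$$
\gamma\sqrt\nu\le a^\top\bar\xi\le\tfrac12\gamma\sqrt\nu+(e^Ma^\top\Sigma a)^{1/2}.
$$

Hence $\gamma^2\nu/4\le Ce^{2M}+\nu\,o_p(1)$, and so $\nu=O_p(1)$. ∎

**Proof of Theorem 4.2.** The weights at $\eta/t$ are proportional to $e^{(u_i-\log s)/t}$. By (6), some $u_i$ exceeds $\log s+M$ with probability at most $Ce^{-M}$. The sum of the remaining terms has mean at most $C_M$, because $1/t\ge1+c$. So the total is $O_p(1)$. By (7), some $u_i$ is at least $\log s-M-W$ with probability at least $1-\exp(-ce^M)$. This proves the first claim.

The entropy statement follows from Lemma C.1.

For the last claim, let $\zeta_i=(\xi_i)_{S_1}/(2\sqrt s)$. By (5), $\|\zeta_i\|_2\le1$ and $\zeta_i^\top\xi_i\ge c\sqrt s$. Conditioning on $Y_i$ and using (6) with $v=\pm r\zeta_i$ gives

$$
\mathrm E\sum_{i\ne l}\exp\{r|\zeta_i^\top\xi_l|-2|u_i|-2|u_l|\}\le Cs^2 .
$$

So, with probability tending to one, $r|\zeta_i^\top\xi_l|\le3\log s+2|u_i|+2|u_l|$ for all $i\ne l$.

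For $j\in S_1$, conditions (2) and (11) give $|\bar\xi_j|\le2\rho|\widehat v_j|+2\lambda_11\{|\widehat v_j|\ge c_0\}\le C|\widehat v_j|$. Hence $\|\bar\xi_{S_1}\|_2=O_p(1)$. Isolating the $i$th term of $\zeta_i^\top\bar\xi$ yields

$$
c\sqrt s\,\widehat w_i\le\|\bar\xi_{S_1}\|_2+C\Big(\log s+|u_i|+\sum_l\widehat w_l|u_l|\Big).
$$

Multiply by $\widehat w_i$, sum over $i$, and apply Lemma C.1. ∎

**Proof of Theorem 4.3.** By Lemma B.1, $\log(m/m')\asymp\sqrt s$. Apply (3) and (10) to both sample sizes, with the same $t$ and $\eta$. Subtracting gives

$$
\min Q_m-\min Q_{m'}=(1/t-1)\log(m/m')+O_p(1).
$$

Thus $1/\widehat t=1/t+O_p(s^{-1/2})$. The second claim follows from Theorem 4.1(i), since $\|\widehat\theta\|_2=O_p(\sqrt s)$. ∎

## D Proofs for Section 5

**Reduction to one star.** By Hoeffding's inequality, $\|\bar\varphi-\mathrm E\bar\varphi\|_\infty\le2\sqrt{\log p/n}$ with probability at least $1-2/p$. We work on this event. All bounds below are uniform over it.

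Solve the exact Elastic-net problem separately on the sites of each star, and give coefficient zero to pairs in different stars. The resulting field is a product of spin-flip symmetric blocks, so its moments across stars vanish. Condition (2) therefore holds for those pairs, and this block-diagonal vector is the exact solution.

The solution in one block is continuous in the empirical moments and in $(\lambda_1,\rho)$. This includes $\rho=0$, because the negative log-likelihood of a block is strictly convex and coercive for moments near the true ones. So all block solutions converge to the population solution, uniformly for penalties in compact sets.

Let $k\,\mathsf d(\lambda_1,\rho)$ be the divergence of the population solution from the uniform law. This function is continuous, and it is nonincreasing in $\rho$ by Lemma 2.1. It tends to zero as $\rho\to\infty$, because $\|\eta\|_\infty\le1/\rho$. If $\mathsf d(\lambda_1,\rho_1)>\alpha>\mathsf d(\lambda_1,\rho_2)$ at the limiting value of $\lambda_1$, and $\lambda_2<\rho_1$, then eventually $\rho\in(\rho_1,\rho_2)$.

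Under $q$, the spin vector $X$ is centered and consists of independent blocks of bounded size. Talagrand's inequality [16] gives dimension-free sub-Gaussian concentration for its convex Lipschitz functions. For such vectors, [1, Theorem 2.3 of the arXiv version] states that

$$
\mathrm P\big(|X^\top AX-\mathrm EX^\top AX|\ge y\big)\le2\exp\big\{-c\min\big(y^2/\|A\|_F^2,\ y/\|A\|_{\rm op}\big)\big\}.
$$

Hence Assumption 4.3 holds.

**Proof of Theorem 5.1.** Under the true model, the edge variables are independent with mean $\tau$. So $\mathsf d(0,0)=I(\tau)$.

(i) Eventually $t=1$. Under $q$, the variable $L$ is a sum of $N$ independent bounded terms, with mean $s^*(I(\tau)+o(1))$. Take $\varepsilon=\exp\{-(\alpha-I(\tau))s^*/2\}$. Hoeffding's inequality gives $1-\pi\le e^{-cs^*}$. Since $p$ and $1/\rho=1/\lambda_2$ are $e^{o(s^*)}$, Theorem 3.1 gives the claim.

(ii) Now $\rho$ stays in a compact subset of $(0,\infty)$, on which the population solution at $\lambda_1=0$ is nonzero. Thus $\sigma\asymp\|\eta\|_2\asymp\sqrt{s^*}$. Corollary 3.1 gives $\|\widehat\theta\|_2=(1+o_p(1))\,\rho\|\eta\|_2/\lambda_2$. ∎

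**Proof of Theorem 5.2.** By uniqueness and symmetry, the population solution has one coefficient $b$ on the true edges and one coefficient $b'$ on pairs of leaves. In terms of the edge variables $\chi_1,\dots,\chi_k$ of a star, the fitted law is proportional to

$$
\exp\Big\{b\sum_a\chi_a+b'\sum_{a<a'}\chi_a\chi_{a'}\Big\}.
$$

The mean of $\chi_a$ vanishes at $b=0$ and increases with $b$. If $b\le0$, then $z_j\ge\tau>\lambda_1$ on true edges, which contradicts (2). So $b>0$.

When $b'=0$, condition (2) reads $\tanh b=x(\rho)$ and $\tau^2-x(\rho)^2\le\lambda_1$. The function $x(\rho)$ decreases strictly to zero. Let $\rho_c>\lambda_2$ solve $x(\rho_c)=x_c$. Then $b'=0$ exactly when $\rho\le\rho_c$, and in that range $\mathsf d(\lambda_1,\rho)=I(x(\rho))$. At $\rho=\lambda_2$ the inequality for pairs of leaves is strict, so the exact estimator selects the true graph.

In case (i), $\rho$ stays in a compact subset of $(\lambda_2,\rho_c)$, and $S$ is the true graph. In case (ii), $\rho$ stays in a compact subset of $(\rho_c,\infty)$, and $S$ consists of all pairs within stars.

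In both cases $T$ contains no pair across stars, Assumptions 4.1–4.3 hold, and $\min_j\big||z_j|-\lambda_1\big|\ge c$. Theorem 4.1(ii) gives $|\widehat S\triangle S|=O_p(1)$. In case (ii), the proportion of false edges in $S$ is

$$
\binom k2\Big/\binom{k+1}2=\frac{k-1}{k+1}.
$$

The statements on the FDR follow by bounded convergence. ∎
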